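# On the Optimal Complexity of Distributed Learning with Biased Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased compressors are widely used to reduce communication in distributed learning. Beznosikov, Horváth, Richtárik and Safaryan proved that distributed SGD with error feedback converges under any contractive compressor. Later work accelerated their rate and came within logarithmic factors of a lower bound. We close the remaining gap. Consider $n$ workers with compression parameter $\delta$, gradient variance $C$ and heterogeneity $D$ at the optimum. For an $L$-smooth, $\mu$-strongly convex problem with initial gap $\Delta$, we give a method that reaches accuracy $\epsilon$ in
$$\mathcal O\left(\frac{C}{n\mu\epsilon}+\delta\sqrt{\frac L\mu}\,\big(\Lambda+S\min\{S,\Lambda\}\big)+\delta\ln\Big(1+\frac{D}{L\Delta}\Big)\right)$$
rounds, where $\Lambda=\ln\frac\Delta\epsilon$ and $S=\ln\big(1+\frac{C}{\delta\sqrt{L\mu}\,\epsilon}\big)$. Only an absolute constant is hidden. We then prove that, on heterogeneous problems, every term is necessary for linear-span methods. Two of these terms are missing from the known lower bound, which such methods therefore cannot attain. We also obtain matching bounds without strong convexity.

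## 1 Introduction

When a model is trained on data held by many machines, sending gradients often costs more than computing them. The usual formulation of this task is
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
where only worker $i$ can sample gradients of $f_i$, and a server coordinates the workers. The functions $f_i$ may be very different from one another.

### 1.1 Distributed optimization with error feedback

To save bandwidth, workers apply a possibly random compressor $\mathcal C$ to each message. Following Beznosikov et al. (2023), we write $\mathcal C\in\mathbb B^3(\delta)$, with $\delta\ge1$, if
$$\mathrm E\|\mathcal C(v)-v\|^2\le\Big(1-\frac1\delta\Big)\|v\|^2\qquad\text{for all }v\in\mathbb R^d.\tag{2}$$
For example, Top-$k$ sparsification has $\delta=d/k$.

Those authors showed that averaging compressed gradients can diverge. Their main theorem states that error feedback (Seide et al., 2014) restores convergence. If the gradient noise has variance at most $B\|\nabla f_i(x)\|^2+C$ and $\kappa:=L/\mu$, it gives accuracy $\epsilon$ after
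$$\tilde{\mathcal O}\left((\delta+B)\kappa+\frac{C+BD/n+\delta D}{\mu\epsilon}\right)\tag{3}$$
rounds. This bound is not accelerated, its noise term does not decrease with $n$, and it gives linear convergence only when $C=D=0$.

The best general bound we know of is that of NEOLITHIC (He et al., 2023), which treats $B=0$. It is within multiplicative logarithmic factors of the lower bound
$$\Omega\left(\frac{C}{n\mu\epsilon}+\delta\sqrt\kappa\,\ln\frac{\mu\|x^0-x^\star\|^2}{\epsilon}\right)\tag{4}$$
proved in the same paper. We determine which logarithms can be removed and which cannot.

### 1.2 Contributions

**(a)** In Section 2 we give an accelerated error-feedback method and analyze it under the noise assumption behind (3) (Theorem 1). For $B=0$, the terms $\frac{C}{n\mu\epsilon}$ and $\delta\sqrt\kappa\ln\frac\Delta\epsilon$ appear with absolute constants. Heterogeneity costs only an additive start-up term that does not depend on $\epsilon$.

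**(b)** The same method handles convex problems. With exact gradients and $\|x^0-x^\star\|\le R$, it needs $\mathcal O(\delta\sqrt{LR^2/\epsilon})$ rounds after start-up. This removes a factor $\ln\frac1\epsilon$ from the bound for NEOLITHIC and a factor $\delta$ from the bound for ADEF (Gao et al., 2026).

**(c)** In Section 3 we construct a compressor that hides a weak signal behind gradient noise. It yields lower bounds for span methods that match (a) and (b) up to absolute constants when $B=0$ (Theorem 2). In some regimes they exceed (4) by a factor of order $\ln n$.

| Method | Strongly convex | Convex |
|---|---|---|
| Error feedback (Beznosikov et al., 2023) | $\tilde{\mathcal O}\big(\frac{C+\delta D}{\mu\epsilon}+\delta\kappa\big)$ | – |
| EControl (Gao et al., 2024) | $\tilde{\mathcal O}\big(\frac{C}{n\mu\epsilon}+\frac{\delta^2\sqrt{LC}}{\mu\sqrt\epsilon}+\delta\kappa\big)$ | $\mathcal O\big(\frac{CR^2}{n\epsilon^2}+\frac{\delta^2\sqrt{LC}R^2}{\epsilon^{3/2}}+\delta\kappa_\epsilon\big)$ |
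| ADEF (Gao et al., 2026) | – | $\mathcal O\big(\frac{CR^2}{n\epsilon^2}+\frac{\delta^2\sqrt{LC}R^2}{\epsilon^{3/2}}+\delta^2\sqrt{\kappa_\epsilon}\big)$ |
| NEOLITHIC (He et al., 2023) | $\tilde{\mathcal O}\big(\frac{C}{n\mu\epsilon}+\delta\sqrt\kappa\ln\frac1\epsilon\big)$ | $\tilde{\mathcal O}\big(\frac{CR^2}{n\epsilon^2}+\delta\sqrt{\kappa_\epsilon}\ln\frac1\epsilon\big)$ |
| **Theorems 1 and 2** | $\Theta\big(\frac{C}{n\mu\epsilon}+\delta\sqrt\kappa(\Lambda+S\min\{S,\Lambda\})\big)$ | $\Theta\big(\frac{CR^2}{n\epsilon^2}+\delta\sqrt{\kappa_\epsilon}\ln(e+\frac{CR}{\delta\sqrt L\epsilon^{3/2}})\big)$ |

**Table 1.** Rounds needed for accuracy $\epsilon$ when $B=0$. Here $\kappa_\epsilon:=LR^2/\epsilon$, and $\tilde{\mathcal O}$ hides logarithmic factors. The last row omits the start-up term, which is also tight.

### 1.3 Related work

The dependence on $D$ in (3) was addressed by compressing gradient differences, an idea from DIANA (Mishchenko et al., 2019). For biased compressors this was done by Gorbunov et al. (2020), who add an unbiased compressor, and then by EF21 (Richtárik et al., 2021), its momentum variant (Fatkhullin et al., 2023) and EControl. Qian et al. (2021) accelerated error feedback for finite sums. Recently, Berg Thomsen et al. (2026) gave tight analyses of classical error feedback and EF21, and Yang et al. (2026) obtained optimal regret for nonsmooth online problems.

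Our method combines known devices. Repeated compression of a residual is due to Huang et al. (2022). Extrapolating the last two compression errors is due to Lin et al. (2022); see also Tang et al. (2021). The accelerated method of Lin et al. has one worker, who evaluates gradients on the uncompressed trajectory. With several workers, nobody knows that trajectory. Growing batches are classical (Friedlander and Schmidt, 2012). Our analysis uses virtual iterates (Stich and Karimireddy, 2020) and, like that of ADEF, absorbs gradient differences into Bregman divergences.

Our lower bound uses the chain function of Nesterov (2004), split between workers as in Arjevani and Shamir (2015). Woodworth et al. (2021) used links of bounded slope to keep a signal below the noise level. The argument for the term $\delta\sqrt\kappa\Lambda$ is that of He et al. (2023), with the all-or-nothing compressor used by Yang et al. (2026). To our knowledge, the masking compressor, its analysis and the two resulting terms are new.

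### 1.4 Basic notation and definitions

Norms are Euclidean. Each $f_i$ is convex and $L$-smooth. The average $f$ is $\mu$-strongly convex with $\mu\ge0$, and has a minimizer $x^\star$ with value $f^\star$. The number $D$ is an upper bound on $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$.

In one **round**, each worker computes at most one stochastic gradient and then sends at most one compressed vector. Server broadcasts are uncompressed. Every use of a compressor satisfies (2) conditionally on the past and on its input. Compressors of different workers may be dependent.

**Assumption 1.** A query of worker $i$ at $x$ returns $\nabla f_i(x)+\xi_i$. Conditionally on the past, the errors $\xi_1,\dots,\xi_n$ of a round are independent, have mean zero, and satisfy $\mathrm E\|\xi_i\|^2\le B\|\nabla f_i(x)\|^2+C$.

We write $\sigma^2:=C+2BD$. In our results, $\mathcal O$ and $\Theta$ hide absolute constants only.

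## 2 Accelerated SGD with Biased Compression

### 2.1 Extrapolated error feedback

Algorithm 1 applies the same momentum to the stored errors as to the iterates. As a result, the error-corrected iterates follow Nesterov's recursion, with gradients taken at slightly displaced points. With exact gradients, it then suffices to shrink the compression error by a constant factor in each iteration.

> **Algorithm 1: Distributed accelerated SGD with extrapolated error feedback**
>
> **Parameters:** stepsize $\eta$, momenta $\beta_t$, batch sizes $b_t$, message counts $m_t$, iteration count $T$.
>
> **Initialization:** $x^{-1}=x^0$, and $e_i^{-1}=e_i^0=h_i^0=0$ for all $i$.
>
> **For** $t=0,\dots,T-1$:
> 1. The server broadcasts $y^t=x^t+\beta_t(x^t-x^{t-1})$.
> 2. Worker $i$ averages $b_t$ stochastic gradients at $y^t$ to obtain $g_i^t$. It sets $r_i^t=e_i^t+\beta_t(e_i^t-e_i^{t-1})$ and $p_i^t=g_i^t+r_i^t$.
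> 3. Starting from $h=h_i^t$, worker $i$ repeats $m_t$ times: send $c=\mathcal C(p_i^t-h)$ and set $h\leftarrow h+c$. The final value is $h_i^{t+1}$, which the server also knows.
> 4. Worker $i$ stores $e_i^{t+1}=p_i^t-h_i^{t+1}$.
> 5. The server sets $x^{t+1}=y^t-\frac\eta n\sum_i h_i^{t+1}$.
>
> **Output:** $x^T$.

The method uses at most $K=\sum_{t<T}(b_t+m_t)$ rounds. We specify its parameters through sequences $(\theta_t)_{t\ge-1}$ and $(N_t)_{t\ge0}$ and a number $\Delta>0$. With $q:=\frac{\mu}{16L}$, let
$$\eta=\frac1{4L},\qquad \beta_t=\frac{(\theta_t-q)(1-\theta_{t-1})}{(1-q)\theta_{t-1}},\qquad b_t=\Big\lceil\delta+\frac{2N_t}n\Big\rceil,\qquad m_t=\Big\lceil\delta\Big(7+\ln\frac{N_t}\delta\Big)\Big\rceil,\tag{5}$$
except that $m_0$ is increased by $\lceil\delta\ln(1+\frac{D}{L\Delta})\rceil$.

### 2.2 Complexity theory

**Theorem 1 (Upper bounds).** Let Assumption 1 hold and let all compressors belong to $\mathbb B^3(\delta)$. In both cases below, Algorithm 1 with parameters (5) satisfies $\mathrm Ef(x^T)-f^\star\le\epsilon$.

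**(i) Strongly convex case.** Let $\mu>0$, $f(x^0)-f^\star\le\Delta$ and $0<\epsilon\le\Delta/3$. Choose
$$\theta_t=\theta=\frac1{4\sqrt\kappa},\qquad T=\Big\lceil4\sqrt\kappa\ln\frac{6\Delta}\epsilon\Big\rceil,\qquad N_t=\delta+8B\sqrt\kappa+\frac{8\sigma^2}{\sqrt{L\mu}\,\epsilon}(1-\theta)^{(T-1-t)/2}.$$
Put $\Lambda:=\ln\frac\Delta\epsilon$, $Z:=\frac{\sigma^2}{\delta\sqrt{L\mu}\,\epsilon}$ and $S:=\ln(1+Z)$. Then $K=\mathcal O(K_{\rm sc})$, where
$$\boxed{K_{\rm sc}:=\frac{\sigma^2}{n\mu\epsilon}+\Big(\delta\sqrt\kappa\,\ln\Big(e+\frac{B\sqrt\kappa}\delta\Big)+\frac{B\kappa}n\Big)\Lambda+\delta\sqrt\kappa\,S\min\{S,\Lambda\}+\delta\ln\Big(1+\frac D{L\Delta}\Big).}$$

**(ii) Convex case.** Let $\mu=0$, $\|x^0-x^\star\|\le R$ and $0<\epsilon\le LR^2$. Choose $\Delta=LR^2/2$ and $\theta_{-1}=1/4$. Let $\theta_t>0$ solve $\theta_t^2=(1-\theta_t)\theta_{t-1}^2$, and let
$$T=\Big\lceil14\sqrt{LR^2/\epsilon}\Big\rceil,\qquad N_t=\delta+2B(T+4)+\frac{\sigma^2T}{L\epsilon}.$$
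Put $\sigma_\epsilon^2:=\sigma^2+BL\epsilon$. Then $K=\mathcal O(K_{\rm c})$, where
$$\boxed{K_{\rm c}:=\frac{\sigma_\epsilon^2R^2}{n\epsilon^2}+\delta\sqrt{\frac{LR^2}\epsilon}\,\ln\Big(e+\frac{\sigma_\epsilon^2R}{\delta\sqrt L\,\epsilon^{3/2}}\Big)+\delta\ln\Big(1+\frac D{L^2R^2}\Big).}$$

The proof is in Appendix B. We note three consequences of part (i).

First, compare it with (3). Up to logarithms, $\delta\kappa$ becomes $\delta\sqrt\kappa$, the terms $B\kappa$ and $\frac C{\mu\epsilon}$ are divided by $n$, and $\frac{\delta D}{\mu\epsilon}$ disappears.

Second, with exact gradients the method converges linearly for every $D$. It uses $\mathcal O(\delta\sqrt\kappa\Lambda+\delta\ln(1+\frac D{L\Delta}))$ rounds. Batching is then unnecessary, so each worker computes only $\mathcal O(\sqrt\kappa\Lambda)$ gradients.

Third, let $B=0$. Since $S\le\ln n+\ln(1+Z/n)$, we have $S^2\le2\ln^2n+2Z/n$. Also $\delta\sqrt\kappa Z/n=\frac{C}{n\mu\epsilon}$. Hence
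$$K=\mathcal O\Big(\frac C{n\mu\epsilon}+\delta\sqrt\kappa\ln\frac\Delta\epsilon+\delta\sqrt\kappa\ln^2n+\delta\ln\Big(1+\frac D{L\Delta}\Big)\Big).$$
Everything beyond the first two terms is an additive cost independent of $\epsilon$.

## 3 Limits of Biased Compression

### 3.1 Span methods

Take $x^0=0$. At any moment, let $V_0$ be the linear span of all messages sent so far. Let $V_i$ be the span of $V_0$ and the stochastic gradients computed so far by worker $i$.

**Definition 1.** In a *span method*, worker $i$ queries only points of $V_i$ and compresses only vectors of $V_i$, and the output lies in $V_0$.

The coefficients may depend on the entire history. The class contains Algorithm 1, classical error feedback and NEOLITHIC. It also contains EF21, EControl and ADEF, provided their initial messages are compressed too.

### 3.2 New compressor: masking

Split an orthonormal basis of $\mathbb R^d$ into *signal directions* $u_1,\dots,u_{d_1}$ and *masking directions* $w_1,\dots,w_{d_2}$, where $d_2>n$. Let $\omega$ be uniform on $\{\pm w_l:n<l\le d_2\}$.

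Given $v$, consider its last nonzero signal coordinate. If this coordinate exists and has magnitude at most $\|v\|/2$, let $v^\circ$ be $v$ with that coordinate set to zero. Otherwise let $v^\circ=v$. For $\delta\ge2$, define the **masking compressor** by
$$\mathcal C(v):=a\,v^\circ+b\,\|v^\circ\|\,\omega,\qquad a=\frac4{3\delta},\quad b=\sqrt{a(1-a)},\tag{6}$$
with an independent $\omega$ at each use.

**Lemma 1.** The operator (6) belongs to $\mathbb B^3(\delta)$.

*Proof.* We have $v-v^\circ\perp v^\circ$, $\|v^\circ\|^2\ge\frac34\|v\|^2$ and $\mathrm E\omega=0$. Therefore
$$\mathrm E\|\mathcal C(v)-v\|^2=\|v-v^\circ\|^2+\big((1-a)^2+b^2\big)\|v^\circ\|^2=\|v\|^2-a\|v^\circ\|^2\le\Big(1-\frac1\delta\Big)\|v\|^2.\qquad\blacksquare$$

To send a new signal direction through (6), a worker must first separate it from its own noise. We show that feedback from the compressor improves the worker's signal-to-noise ratio only by a factor $1+\mathcal O(1/\delta)$ per round. Averaging over workers does not help, because the signal is erased before the messages are averaged.

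### 3.3 Complexity theory

**Theorem 2 (Lower bounds).** There is an absolute constant $c>0$ for which the following holds. Let $n\ge2$, $\delta\ge2$, $B=0$ and $C\ge0$.

**(i) Strongly convex case.** Let $L\ge2\mu>0$, $D\ge L\Delta$ and $0<\epsilon\le e^{-10}\Delta$. In some dimension $d$, there exist

- $L$-smooth, $\mu$-strongly convex functions $f_i$ with $f(0)-f^\star\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le D$,
- noise satisfying Assumption 1, and
- compressors in $\mathbb B^3(\delta)$,

such that the output $\hat x$ of every span method after $K$ rounds satisfies
$$\boxed{K\le cK_{\rm sc}\quad\Longrightarrow\quad\mathrm Ef(\hat x)-f^\star>\epsilon.}$$

**(ii) Convex case.** Let $0<\epsilon\le e^{-10}LR^2/4$ and $D\ge e^{10}L\epsilon$. The same statement holds for convex $L$-smooth $f_i$, with $\|x^\star\|\le R$ in place of the bound on the initial gap and $K_{\rm c}$ in place of $K_{\rm sc}$.

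The proof is in Appendix C. For an example, take $n$ large, $\Delta=n\epsilon$, $C=n\delta\sqrt{L\mu}\,\epsilon$ and $D=L\Delta$. The expression in (4) is then $\mathcal O(\delta\sqrt\kappa\ln n)$, whereas the optimal complexity of span methods is $\Theta(\delta\sqrt\kappa\ln^2n)$.

The optimality claim has limits. It concerns the worst case over dimensions and over $\mathbb B^3(\delta)$, so a particular compressor such as Top-$k$ may allow fewer rounds. It does not cover $B>0$, small $D$, or methods that encode their messages nonlinearly. Also, Algorithm 1 needs bounds on the problem constants and sends at least $7\delta$ messages per model update. We do not settle the question of Gao et al. (2026) whether ADEF itself admits a better dependence on $\delta$.

# Appendix

## A Basic Facts and Inequalities

Let $\mathcal D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The standard inequalities for smooth convex functions (Nesterov, 2004, Section 2.1) give
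$$\frac\mu2\|x-y\|^2\le\mathcal D(x,y)\le\frac L2\|x-y\|^2,\qquad\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\,\mathcal D(x,y).\tag{7}$$
Consequently,
$$\frac1n\sum_i\|\nabla f_i(x)\|^2\le4L\min\{\mathcal D(x,x^\star),\mathcal D(x^\star,x)\}+2D.\tag{8}$$
Smoothness, Young's inequality and $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$ give
$$f(x+v)-f^\star\le2(f(x)-f^\star)+L\|v\|^2.\tag{9}$$
Finally, if $|c_j|\le\bar c_j$, then Cauchy–Schwarz gives
$$\Big\|\sum_jc_ja_j\Big\|^2\le\Big(\sum_j\bar c_j\Big)\sum_j\bar c_j\|a_j\|^2.\tag{10}$$

## B Proofs for Section 2

In both cases of Theorem 1, the sequence $N_t$ is nondecreasing and
$$q<\theta_t\le\tfrac14,\qquad\theta_t(\theta_t-q)=(1-\theta_t)\theta_{t-1}^2,\qquad0\le\beta_t\le1,\qquad N_t\ge\max\{\delta,2B/\theta_t\}.\tag{11}$$
In case (i) this follows from $\theta^2=q$. In case (ii), the recursion gives $\theta_t^{-1}=\frac12+(\frac14+\theta_{t-1}^{-2})^{1/2}$. Thus $\theta_t$ decreases, and (11) follows from
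$$4+\tfrac{t+1}2\le\theta_t^{-1}\le t+5.\tag{12}$$

The vectors $e^t,r^t,g^t$ denote averages over workers. Define
$$\tilde x^t=x^t-\eta e^t,\qquad\tilde y^t=y^t-\eta r^t,\qquad z^t=\tilde x^{t-1}+\frac{\tilde x^t-\tilde x^{t-1}}{\theta_{t-1}}.$$
The steps of Algorithm 1 imply
$$\tilde y^t=\tilde x^t+\beta_t(\tilde x^t-\tilde x^{t-1}),\qquad\tilde x^{t+1}=\tilde y^t-\eta g^t=y^t-\eta(g^t+r^t).\tag{13}$$
We track the following quantities, all finite by induction:
$$\Phi_t=\mathrm E\Big[f(\tilde x^t)-f^\star+\frac{\theta_{t-1}^2}{2\eta}\|z^t-x^\star\|^2\Big],\qquad E_t=\frac1n\sum_i\mathrm E\|e_i^t\|^2,\qquad v_t=\frac1n\sum_i\mathrm E\|g_i^t-\nabla f_i(y^t)\|^2,$$
$$P_t=\mathrm E\,\mathcal D(\tilde x^t,y^t),\qquad U_t=\mathrm E\,\mathcal D(\tilde x^{t+1},y^t),\qquad Q_t=\mathrm E\,\mathcal D(x^\star,y^t).$$
The coefficient $\theta_{-1}^2/(2\eta)$ equals $\mu/8$ in case (i) and $L/8$ in case (ii). Since $z^0=x^0$, both cases give $\Phi_0\le\frac54\Delta$. By Assumption 1 and (8),
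$$\mathrm E\|g^t-\nabla f(y^t)\|^2=\frac{v_t}n,\qquad v_t\le\frac{4BLQ_t+\sigma^2}{b_t}.\tag{14}$$

### B.1 Descent of the virtual iterates

**Lemma 2.** For $0\le t<T$,
$$\Phi_{t+1}\le(1-\theta_t)\Phi_t-\frac34P_t-U_t-\frac{\theta_t}2Q_t+\frac{\eta v_t}n+\eta(4E_t+2E_{t-1}).$$

*Proof.* Write $\theta=\theta_t$ and $\nabla=\nabla f(y^t)$. By (13) and the definition of $\beta_t$, we have $(1-q)\tilde y^t=(1-\theta)\tilde x^t+(\theta-q)z^t$. Hence
$$s:=\tilde y^t-(1-\theta)\tilde x^t-\theta x^\star=(\theta-q)(z^t-x^\star)+q(\tilde y^t-x^\star).$$
Also,
$$\theta(z^{t+1}-x^\star)=\tilde x^{t+1}-(1-\theta)\tilde x^t-\theta x^\star=s-\eta g^t.$$

The function $\ell(x):=f(x)-\mathcal D(x,y^t)$ is affine with gradient $\nabla$. The vectors $s,y^t,r^t$ are determined before $g^t$ is sampled. Therefore
$$\mathrm Ef(\tilde x^{t+1})=\mathrm E\big[(1-\theta)\ell(\tilde x^t)+\theta\ell(x^\star)+\langle\nabla,s\rangle-\eta\|\nabla\|^2\big]+U_t,$$
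$$\frac{\theta^2}{2\eta}\mathrm E\|z^{t+1}-x^\star\|^2=\mathrm E\Big[\frac{\|s\|^2}{2\eta}-\langle\nabla,s\rangle+\frac\eta2\|\nabla\|^2\Big]+\frac{\eta v_t}{2n}.$$
By (10) and (11),
$$\|s\|^2\le(1-\theta)\theta_{t-1}^2\|z^t-x^\star\|^2+\theta q\|\tilde y^t-x^\star\|^2.$$
Since $q/(2\eta)=\mu/8$, inequality (7) gives
$$\frac{\theta q}{2\eta}\|\tilde y^t-x^\star\|^2\le\frac{\theta\mu}4\big(\|y^t-x^\star\|^2+\eta^2\|r^t\|^2\big)\le\frac\theta2\mathcal D(x^\star,y^t)+\frac\eta{64}\|r^t\|^2.$$
Adding the two identities and inserting these bounds yields
$$\Phi_{t+1}\le(1-\theta)(\Phi_t-P_t)-\frac\theta2Q_t+U_t-\frac\eta2\mathrm E\|\nabla\|^2+\frac{\eta v_t}{2n}+\frac\eta{64}\mathrm E\|r^t\|^2.$$

Now write $U_t=2U_t-U_t$. By (7) and (13),
$$2U_t\le L\eta^2\,\mathrm E\|g^t+r^t\|^2\le\frac\eta2\mathrm E\|\nabla\|^2+\frac\eta2\mathrm E\|r^t\|^2+\frac{\eta v_t}{4n}.$$
The lemma follows from $1-\theta\ge\frac34$ and from $\mathrm E\|r^t\|^2\le6E_t+3E_{t-1}$, which is a consequence of (10). $\blacksquare$

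### B.2 The compression errors

Let $\rho_t:=e^{-7}\delta/N_t$. This sequence is nonincreasing and at most $e^{-7}$.

**Lemma 3.** We have $E_1\le\rho_0(4L\Delta+v_0)$. For $1\le t<T$,
$$E_{t+1}\le11\rho_t\big(2LP_t+2LU_{t-1}+v_t+v_{t-1}+3E_t+3E_{t-1}+E_{t-2}\big).$$

*Proof.* Applying (2) to each message in step 3 gives
$$\mathrm E\|e_i^{t+1}\|^2\le e^{-m_t/\delta}\,\mathrm E\|p_i^t-h_i^t\|^2,\qquad e^{-m_t/\delta}\le\rho_t.$$
For $t=0$ we have $p_i^0-h_i^0=g_i^0$. By (8) and the enlarged value of $m_0$,
$$E_1\le\rho_0\,\frac{4L\Delta+2D+v_0}{1+D/(L\Delta)}\le\rho_0(4L\Delta+v_0).$$

For $t\ge1$ we have $h_i^t=p_i^{t-1}-e_i^t$, so
$$p_i^t-h_i^t=g_i^t-g_i^{t-1}+(2+\beta_t)e_i^t-(1+\beta_t+\beta_{t-1})e_i^{t-1}+\beta_{t-1}e_i^{t-2}.$$
Split $g_i^t-g_i^{t-1}$ into the two sampling errors and the two differences
$$\nabla f_i(y^t)-\nabla f_i(\tilde x^t),\qquad\nabla f_i(\tilde x^t)-\nabla f_i(y^{t-1}).$$
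Apply (10) with weights $(1,1,1,1,3,3,1)$, average over $i$, and bound the two differences by (7). $\blacksquare$

### B.3 Combining the recursions

Let $\pi_t:=\prod_{s=t+1}^{T-1}(1-\theta_s)$ for $-1\le t\le T-1$. Sums over $t$ below run from $0$ to $T-1$.

**Lemma 4.** The output satisfies
$$\mathrm Ef(x^T)-f^\star\le3\pi_{-1}\Delta+\frac{\sigma^2}{2L}\sum_t\frac{\pi_t}{N_t}.$$

*Proof.* Let $\mathcal E=\sum_t\pi_tE_{t+1}$, and set $E_t=0$ for $t\le0$. Since $\pi_{t+1}\le\frac43\pi_t$,
$$\sum_t\pi_tE_{t+1-j}\le(4/3)^j\,\mathcal E,\qquad j=1,2,3.\tag{15}$$
In particular, $\sum_t\pi_t(3E_t+3E_{t-1}+E_{t-2})\le12\mathcal E$. Sum Lemma 3 with weights $\pi_t$, using $\pi_t\rho_t\le\frac43\pi_{t-1}\rho_{t-1}$ for the terms $v_{t-1}$. This gives
$$\mathcal E\le4e^{-7}\pi_0L\Delta+22e^{-7}L\sum_t\pi_t\Big(P_t+\frac43U_t\Big)+26\sum_t\pi_t\rho_tv_t+132e^{-7}\mathcal E.$$
Since $132e^{-7}<\frac12$, we may drop the last term and double the others. Using $\eta L=\frac14$, $\frac{80}3e^{-7}<\frac14$ and $110e^{-7}<\frac34$, we obtain
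$$10\eta\mathcal E\le\frac14\pi_{-1}\Delta+\sum_t\pi_t\Big(\frac34P_t+U_t\Big)+520\eta\sum_t\pi_t\rho_tv_t.\tag{16}$$

Next, unroll Lemma 2 and add $\frac\eta8E_T$ to both sides. By (15) and $E_T\le\mathcal E$, the error terms on the right total at most $(\frac{16}3+\frac{32}9+\frac18)\eta\mathcal E\le10\eta\mathcal E$. Substituting (16) cancels $P_t$ and $U_t$, and leaves
$$\Phi_T+\frac\eta8E_T\le\frac32\pi_{-1}\Delta+\sum_t\pi_t\Big[\eta\Big(\frac1n+520\rho_t\Big)v_t-\frac{\theta_t}2Q_t\Big].$$

By (5) and $520e^{-7}<\frac12$, both $\frac1{nb_t}$ and $\frac{520\rho_t}{b_t}$ are at most $\frac1{2N_t}$. By (14) and (11), the bracket is therefore at most
$$\frac{BQ_t+\eta\sigma^2}{N_t}-\frac{\theta_t}2Q_t\le\frac{\eta\sigma^2}{N_t}.$$
Finally, $x^T=\tilde x^T+\eta e^T$, so (9) gives $\mathrm Ef(x^T)-f^\star\le2(\Phi_T+\frac\eta8E_T)$. $\blacksquare$

### B.4 Proof of Theorem 1

**(i)** Here $\pi_t=(1-\theta)^{T-1-t}$. Thus $3\pi_{-1}\Delta\le\epsilon/2$ and $\sum_t\sqrt{\pi_t}\le2/\theta=8\sqrt\kappa$. The definition of $N_t$ gives
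$$\frac{\sigma^2}{2L}\sum_t\frac{\pi_t}{N_t}\le\frac{\epsilon}{16\sqrt\kappa}\sum_t\sqrt{\pi_t}\le\frac\epsilon2.$$
Lemma 4 now gives the required accuracy.

To count rounds, note that $T=\mathcal O(\sqrt\kappa\Lambda)$ and
$$\sum_tb_t\le T\Big(1+3\delta+\frac{16B\sqrt\kappa}n\Big)+\frac{128\sigma^2}{n\mu\epsilon}.$$
With $j=T-1-t$, we have $N_t/\delta\le(1+8B\sqrt\kappa/\delta)(1+8Ze^{-\theta j/2})$. Hence
$$\ln\frac{N_t}\delta\le\ln\Big(1+\frac{8B\sqrt\kappa}\delta\Big)+\ln9+\max\Big\{S-\frac{\theta j}2,0\Big\}.$$
The last term sums to at most $S\min\{T,1+8\sqrt\kappa S\}=\mathcal O(\sqrt\kappa(1+S\min\{S,\Lambda\}))$. Inserting this into $\sum_tm_t$ and adding the start-up messages gives $K=\mathcal O(K_{\rm sc})$.

**(ii)** The product defining $\pi_{-1}$ telescopes, so (12) gives $\pi_{-1}=16\theta_{T-1}^2\le64/T^2$. Hence $3\pi_{-1}\Delta\le96LR^2/T^2\le\epsilon/2$. The second term of Lemma 4 is at most $\epsilon/2$, because $\pi_t\le1$ and $N_t\ge\sigma^2T/(L\epsilon)$.

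Finally, $N_t=\delta+\mathcal O(\sigma_\epsilon^2T/(L\epsilon))$ and $T=\Theta(\sqrt{LR^2/\epsilon})$. Substituting into (5) gives $K=\mathcal O(K_{\rm c})$. $\blacksquare$

## C Proofs for Section 3

Auxiliary symbols in this appendix are unrelated to those of Appendix B. Fix the number of rounds $K$. We may assume that every worker makes one query and sends one message in each round, since extra operations only enlarge the spaces $V_i$.

All our instances use the gradient noise $\sqrt C\omega$, with an independent $\omega$ for each query. The oracle and the compressors together make at most $2nK$ draws. Take $d_2>n+(2nK)^2$, and let $\mathcal G$ be the event that all draws have distinct indices. A union bound gives $\mathrm{Prob}(\mathcal G)\ge\frac12$.

In every instance, $\nabla f_i(x)-\mu x$ lies in the span of the signal directions and $w_1,\dots,w_n$. So on $\mathcal G$, each new draw is orthogonal to these directions and to all vectors generated before it. Write
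$$W_j:=\mathrm{span}(u_1,\dots,u_j,w_1,\dots,w_{d_2}).$$

### C.1 How long a direction stays hidden

Fix $j$ and let $u=u_{j+1}$. Partition the workers into teams $\{1,2\},\{3,4\},\dots$, the last being a singleton if $n$ is odd. For a team $P$, put $\varsigma_{P,i}=(-1)^i$ if $i\in P$, and $\varsigma_{P,i}=0$ otherwise.

A *certificate* is a family of vectors $\phi_P$, each in the span of $w_1,\dots,w_n$ and the draws made so far, such that
$$\langle\phi_P,v\rangle=\varsigma_{P,i}\langle u,v\rangle\qquad\text{for all teams }P,\text{ workers }i\text{ and }v\in V_i.\tag{17}$$
Its *size* is $\max_P\|\phi_P\|^2$. A certificate of size $s$ shows that $\langle u,v\rangle^2\le s\|v\|^2$ for every vector $v$ that any worker can form.

**Lemma 5.** Let all workers use the compressor (6), and let $\mathcal G$ hold. Suppose that at the start of some round there is a certificate of size at most $s$, and
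$$V_0\subseteq W_j,\qquad V_i\subseteq W_{j+1}\quad\text{for all }i.\tag{18}$$
Suppose also that, as long as (18) holds, each oracle answer to worker $i$ has the form
$$g_i=y_i+\sqrt C(\alpha_iu+\omega_i),\qquad y_i\in V_i+\mathrm{span}(u_1,\dots,u_j),\quad|\alpha_i|\le\gamma,\tag{19}$$
where $V_i$ is the space before the query and $\omega_i$ is the new draw. If $(s+\delta\gamma^2)e^{10m/\delta}\le\frac14$, then (18) holds throughout the next $m$ rounds.

*Proof.* We update the certificate twice per round. Each update adds multiples of new draws, so it preserves (17) on the old spaces. It remains to check the new vectors.

*Queries.* Set
$$\phi_P'=\phi_P+\sum_{i\in P}(-1)^i\alpha_i\omega_i.$$
Both sides of (17) vanish on $u_1,\dots,u_j$, so (17) applies to $y_i$. For every worker $i$,
$$\langle\phi_P',g_i\rangle=\varsigma_{P,i}\big(\langle u,y_i\rangle+\sqrt C\alpha_i\big)=\varsigma_{P,i}\langle u,g_i\rangle.$$
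Thus $\phi'$ is a certificate for the enlarged spaces. The size has grown by at most $2\gamma^2$, and (18) still holds.

*Messages.* Suppose $\phi'$ has size at most $\frac14$, and let worker $i$ compress $v_i\in V_i\subseteq W_{j+1}$. Then $|\langle u,v_i\rangle|\le\|v_i\|/2$. If this coordinate is nonzero, it is the last nonzero signal coordinate of $v_i$, so it is erased. In either case the message $c_i=av_i^\circ+b\|v_i^\circ\|\omega_i'$ lies in $W_j$, and (18) is preserved. Set
$$\phi_P''=\phi_P'-\sum_{i\in P,\ v_i^\circ\ne0}\frac{a\langle\phi_P',v_i^\circ\rangle}{b\|v_i^\circ\|}\,\omega_i'.$$
For $i\in P$, we have $\langle\phi_P'',c_i\rangle=0$ by construction. For $i\notin P$, we have $\langle\phi_P'',c_i\rangle=a\langle\phi_P',v_i\rangle=0$, by (17) and because $\phi_P'$ has no signal coordinates. So both sides of (17) vanish on every new message, and $\phi''$ is a certificate after the broadcast. By Cauchy–Schwarz and $a\le\frac23$, the size has grown by a factor of at most
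$$1+\frac{2a^2}{b^2}=1+\frac{2a}{1-a}\le1+\frac8\delta.$$

By induction, the size during the $m$ rounds never exceeds
$$(s+2m\gamma^2)e^{8m/\delta}\le(s+\delta\gamma^2)e^{10m/\delta}\le\tfrac14.$$
This justifies the supposition made in each message step. $\blacksquare$

### C.2 A chain with bounded slopes

Assume the hypotheses of Theorem 2(i). Let $\lambda=L/12$. Define $\zeta\in(0,1)$ and $h,r,G_j>0$ by
$$\lambda(1-\zeta)^2=\mu\zeta,\qquad e^{-h}=\zeta^2,\qquad\lambda(1-\zeta)r^2=\Delta,\qquad G_j=\lambda(1-\zeta)r\zeta^j.$$
Then $\zeta+\zeta^{-1}=2\cosh\frac h2=2+\frac{12}\kappa\le8$. Using $2\cosh\frac h2\ge2+\frac{h^2}4$ and $\lambda(1-\zeta)=\sqrt{\lambda\mu\zeta}$, we get
$$\zeta>\frac18,\qquad h\le\frac7{\sqrt\kappa}\le5,\qquad G_j^2=\lambda(1-\zeta)\Delta\zeta^{2j}\le\frac13\sqrt{L\mu}\,\Delta\zeta^{2j}.\tag{20}$$
Let $J=\lfloor(\Lambda-\ln72)/h\rfloor$. Since $\Lambda\ge10$,
$$J\ge\frac\Lambda{4h},\qquad72\epsilon\le\Delta\zeta^{2J}<72e^h\epsilon.\tag{21}$$
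Choose $d_1>J$ so that $\zeta^{2(d_1-J)}\le\frac12$.

Let $\psi_j$ be the Huber function with $\psi_j(0)=0$ and $\psi_j'(t)=\max\{-G_j,\min\{\lambda t,G_j\}\}$. Write $x_j=\langle u_j,x\rangle$ for $j\ge1$, and let $x_0$ denote the constant $r$. Define the *links*
$$\chi_j(x)=\psi_j(x_j-x_{j+1})\quad(0\le j<d_1),\qquad\chi_{d_1}(x)=\frac{\lambda(1-\zeta)}2x_{d_1}^2.$$
Let $n_i$ be the number of workers with the same parity as $i$, so that $n/n_i\le3$. Set
$$f_i(x)=\frac\mu2\|x\|^2+\frac n{n_i}\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\chi_j(x).\tag{22}$$
Then $f=\frac\mu2\|\cdot\|^2+\sum_j\chi_j$.

**Lemma 6.** The functions (22) have the following properties.

(a) They satisfy the conditions of Theorem 2(i).

(b) Every $x\in W_J$ has $f(x)-f^\star>2\epsilon$.

(c) Let $j\le J$, and suppose that at some moment all spaces lie in $W_j$. From then on, as long as $V_0\subseteq W_j$, all $V_i$ lie in $W_{j+1}$. Moreover, each gradient queried in this period belongs to $\mu x+\mathrm{span}(u_1,\dots,u_j)+[-3G_j,3G_j]\,u_{j+1}$, where $x$ is the query point.

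*Proof.* (a) Links of equal parity involve disjoint coordinates, and each is convex and $2\lambda$-smooth. So $f_i$ is $\mu$-strongly convex, with smoothness constant at most $\mu+6\lambda\le L$.

Consider $x^\star=\sum_{j=1}^{d_1}r\zeta^ju_j$. At this point link $j$ has slope $G_j$, including the last link. The $j$-th partial derivative of $f$ there is
$$\mu r\zeta^j-G_{j-1}+G_j=r\zeta^{j-1}\big(\mu\zeta-\lambda(1-\zeta)^2\big)=0,$$
so $x^\star$ is the minimizer. Since $f\ge0$, we have $f(0)-f^\star\le\psi_0(r)\le G_0r=\Delta$.

The vectors $\nabla f_i(x^\star)$ have mean zero, so a common shift can only increase their second moment. Hence
$$\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le\frac1n\sum_i\|\nabla f_i(x^\star)-\mu x^\star\|^2\le6\sum_jG_j^2\le6\lambda\Delta\le D.$$

(b) By strong convexity, the identity $\mu\zeta r^2=(1-\zeta)\Delta$, and (20)–(21),
$$f(x)-f^\star\ge\frac{\mu r^2}2\sum_{j=J+1}^{d_1}\zeta^{2j}\ge\frac{\Delta\zeta^{2J+1}}{4(1+\zeta)}>\frac{\Delta\zeta^{2J}}{36}\ge2\epsilon.$$

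(c) We use induction over the queries. A worker who does not own link $j$ queries in $W_j$. There its links $j+1,j+3,\dots$ have zero gradient, so its space stays in $W_j$. An owner of link $j$ queries in $W_{j+1}$, where its links $j+2,j+4,\dots$ have zero gradient. Among its remaining links, only link $j$ contributes to the direction $u_{j+1}$, and by at most $3G_j$. $\blacksquare$

### C.3 Proof of Theorem 2

**(i)** For $B=0$, the quantity $K_{\rm sc}$ is a sum of four terms. It suffices to treat them separately and use the instance for the largest. In each case we show that $f(\hat x)-f^\star>2\epsilon$ with probability at least $\frac12$. The first two cases recover the terms in (4) and are included for completeness.

**The term $C/(n\mu\epsilon)$.** Let $C>0$. Take the identity compressor and $f_i(x)=\frac\mu2\|x-\tau u_1\|^2$, where $\mu\tau^2=2\Delta$. All spaces lie in the span of the $nK$ vectors $\sqrt C\omega_l-\mu\tau u_1$, where $\omega_l$ runs over the noise draws. On $\mathcal G$, these vectors are orthogonal to $z=u_1+\frac{\mu\tau}{\sqrt C}\sum_l\omega_l$. Hence $\|\hat x-\tau u_1\|\ge\tau/\|z\|$, and
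$$f(\hat x)-f^\star\ge\frac\Delta{1+2nK\mu\Delta/C}.$$
This exceeds $2\epsilon$ whenever $K\le\frac C{8n\mu\epsilon}$, because $\Delta>4\epsilon$.

**The term $\delta\sqrt\kappa\Lambda$.** Take the functions (22). In each round toss one coin, shared by all workers, with success probability $1/\delta$. Let $\mathcal C(v)=v$ on success and $\mathcal C(v)=0$ otherwise. This operator satisfies (2).

By Lemma 6(c) and induction, all spaces lie in $W_j$ immediately after the $j$-th success, for $j\le J$. The space $V_0$ does not change between successes. So $\hat x\in W_J$ unless there are more than $J$ successes. If $K\le\delta J/2$, Markov's inequality bounds the probability of that event by $\frac12$. We conclude by Lemma 6(b), since $\delta J/2\ge\delta\sqrt\kappa\Lambda/56$.

**The term $\delta\sqrt\kappa S\min\{S,\Lambda\}$.** If $S<52$, this term is at most $52$ times the previous one. So assume $S\ge52$. Take the functions (22) and the compressor (6), and work on $\mathcal G$. Put
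$$l_0=\min\Big\{J,\Big\lfloor\frac S{4h}\Big\rfloor\Big\}\ge\frac{\sqrt\kappa\min\{S,\Lambda\}}{56},\qquad m=\Big\lfloor\frac{\delta S}{20}\Big\rfloor\ge\frac{\delta S}{40}.$$

Let $j=J-l$ with $1\le l\le l_0$, and suppose all spaces lie in $W_j$. Then $\phi_P=0$ is a certificate. By Lemma 6(c), condition (19) holds with $\gamma=3G_j/\sqrt C$. Using (20), (21) and $Z\ge e^{S-1}$,
$$4\delta\gamma^2\le\frac{12\Delta\zeta^{2j}}{Z\epsilon}\le\frac{864\,e^{h(l+1)}}Z\le e^{13+hl-S}\le e^{-S/2}\le e^{-10m/\delta}.$$
By Lemma 5, all spaces lie in $W_{j+1}$ after $m$ more rounds.

Initially all spaces lie in $W_{J-l_0}$. Applying this step for $l=l_0,\dots,1$ shows that $\hat x\in W_J$ whenever $K\le l_0m$. We conclude by Lemma 6(b), since
$$l_0m\ge\frac{\delta\sqrt\kappa\,S\min\{S,\Lambda\}}{2240}.$$

**The term $\delta\ln(1+D/(L\Delta))$.** If $D<65L\Delta$, this term is at most $\delta\sqrt\kappa\Lambda$. Otherwise take the compressor (6) and $f_i(x)=\frac\mu2\|x\|^2+\langle p_i,x\rangle$, where
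$$p_i=-\sqrt{2\mu\Delta}\,u_1+(-1)^i\sqrt{D/2}\,w_{\lceil i/2\rceil}\qquad\text{for }i\le2\lfloor n/2\rfloor,$$
and $p_n=0$ if $n$ is odd. With $\nu=2\lfloor n/2\rfloor/n\in[\frac23,1]$, we have
$$f(x)=\frac\mu2\|x\|^2-\nu\sqrt{2\mu\Delta}\,\langle u_1,x\rangle,\qquad f^\star=-\nu^2\Delta.$$
The initial gap is at most $\Delta$. The heterogeneity is at most $\max_i\|p_i\|^2=2\mu\Delta+D/2\le D$. Every $x\in W_0$ has $f(x)-f^\star\ge\frac49\Delta>2\epsilon$.

Add $p_i$ to $V_i$ at the start, which only enlarges the spaces. Then (19) holds with $j=0$ and $\gamma=0$. For the team $P=\{2l-1,2l\}$ take $\phi_P=-\sqrt{4\mu\Delta/D}\,w_l$, and for a singleton team take $\phi_P=0$. These vectors satisfy (17), and the size is at most $2L\Delta/D$. On $\mathcal G$, Lemma 5 gives $\hat x\in W_0$ whenever
$$K\le\frac\delta{10}\ln\frac D{8L\Delta}.$$
Since $D\ge65L\Delta$, this threshold is at least $\frac\delta{20}\ln(1+\frac D{L\Delta})$. This proves part (i).

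**(ii)** Apply part (i) with $\Delta=e^{10}\epsilon$ and $\mu=2\Delta/R^2\le L/2$. Strong convexity gives $\|x^\star\|^2\le2\Delta/\mu=R^2$. For these parameters,
$$\Lambda=10,\qquad\kappa=\Theta\Big(\frac{LR^2}\epsilon\Big),\qquad Z=\Theta\Big(\frac{CR}{\delta\sqrt L\,\epsilon^{3/2}}\Big),\qquad\frac C{n\mu\epsilon}=\Theta\Big(\frac{CR^2}{n\epsilon^2}\Big).$$
Moreover, $\Lambda+S\min\{S,\Lambda\}\ge1+S$ and $L\Delta\le L^2R^2$. Hence $K_{\rm sc}$ is at least an absolute constant times $K_{\rm c}$. $\blacksquare$
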